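# Label noise gives every dataset a small coreset for logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets allow logistic regression to be trained on a small weighted subset of a cell atlas. Known guarantees for the unregularized loss depend on a complexity measure μ, which can be infinite. Li, Do, Ko and Canzar recently argued, from label noise and distributional assumptions on the cells, that a constant number of cells per cell type should suffice. We ask what label noise achieves by itself. Let the $n\times d$ data matrix be arbitrary, and let each cell receive each of $K$ labels with probability at least $\rho$, independently of the other cells. We prove that one sample of $O(\frac{d}{\rho\epsilon^2}\ln\frac{d}{\rho\delta})$ cells, drawn without reading any label, preserves the softmax loss and all one-versus-rest losses up to a factor $1\pm\epsilon$ with probability $1-\delta$. The bound is independent of μ, of $n$, and of the conditioning of the matrix. For a fixed rate of uniform relabeling it amounts to $\Theta(d\epsilon^{-2}\ln(dK/\delta))$ cells per type on average, and we show that this is optimal even among algorithms that read labels adaptively. The budget cannot in general be split evenly among the types.

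## 1 Introduction

Logistic regression is a standard tool for transferring cell type labels from a reference atlas to new data [2]. Li, Do, Ko and Canzar [1] accelerate its training with coresets, which are weighted subsets of cells that preserve the loss for all coefficient vectors. Some datasets have no small coreset. Munteanu et al. [3] therefore introduced a complexity measure μ, and Mai et al. [4] showed that $\tilde O(\mu^2d/\epsilon^2)$ sampled rows suffice. The best sampling bound we know of, due to Munteanu and Omlor [5], is $O(\mu d\epsilon^{-2}\ln^3(\mu d/\epsilon))$ for constant failure probability. A nearly linear dependence on μ is unavoidable in the worst case [6]. Other guarantees replace μ by the strength of a regularizer and the norms of the rows [7, 8].

To apply this theory, the authors of [1] bound μ in a model with noisy labels, independent rows and nearly uniform leverage scores. They then propose a universal scheme that draws the same number of cells from every type. This raises a question that we have not found in the literature: *does noise in the labels guarantee a small coreset when nothing is assumed about the cells?* It asks for a smoothed analysis, in the sense of Spielman and Teng [9], in which only the labels are perturbed. It cannot be settled by bounding μ, because there are matrices on which μ is arbitrarily large for every labeling of every subset of the rows (Proposition 1).

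In this work we show that the answer is yes, for any number of classes, and we determine the optimal sample size unless the noise is extremely weak. We also show that a per-type quota independent of the number of types cannot give this guarantee. For noise-free binary data with bounded μ, our proof reduces the three logarithmic factors of [5] to one, and we show that a factor $\ln d$ is needed by any method that reads only the labels it samples.

## 2 Methods

We first describe the noise model and state the main result (Theorem 1). We then outline its proof and the sampling scheme behind it. Complete proofs are given in the Supplementary Sections. Throughout, $C,C_1,C_2,c_0,c_1$ are positive absolute constants, $x^\pm=\max(\pm x,0)$, and $\mathrm{Ent}$ is Shannon entropy in nats.

### 2.1 Small coresets for arbitrary data with noisy labels

**Problem Setting** Let $H\in\mathbb R^{n\times d}$ have rows $h_i$, for example the top $d$ principal component scores of $n$ cells. Let $y\in[K]^n$ be the observed labels, where $K\ge2$. For $B\in\mathbb R^{d\times K}$, the softmax loss is

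$$\mathcal L(B)=\sum_{i=1}^n\ell(B^\top h_i,y_i),\qquad \ell(z,c)=\ln\sum_{k=1}^Ke^{z_k}-z_c .$$

The one-versus-rest loss of type $c$ is $\mathcal L_c(\beta)=\sum_i\ln(1+e^{-y_i^c\langle h_i,\beta\rangle})$, where $y_i^c=1$ if $y_i=c$ and $y_i^c=-1$ otherwise.

For weights $v\in\mathbb R^n_{\ge0}$, a superscript $v$ on a sum over cells means that its $i$-th term is multiplied by $v_i$. We call $v$ an *$\epsilon$-coreset* for $\mathcal L$ if $|\mathcal L^v(B)-\mathcal L(B)|\le\epsilon\mathcal L(B)$ for all $B$, and likewise for $\mathcal L_c$. Its size is the number of nonzero weights. The guarantee persists when a nonnegative regularizer is added to both losses. *Sampling with probabilities $p_i$* means setting $v_i=1/p_i$ with probability $p_i$ and $v_i=0$ otherwise, independently across cells and independently of the labels.

**Definition 1** (Noisy labeling)**.** *A random labeling is $\rho$-noisy if every class $\{i:y_i=c\}$ contains a random set $T_c$ that includes each of the $n$ cells independently with probability $\rho$.*

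Necessarily $\rho\le1/K$. The definition covers independent labels with $\Pr(y_i=c)\ge\rho$, however these probabilities depend on the cell. It also covers *uniform relabeling at rate $\eta$*, with $\rho=\eta/K$. Here each cell independently receives a uniformly random label with probability $\eta$, after which an adversary may label all the other cells.

**Theorem 1** (Main)**.** *Let $H\in\mathbb R^{n\times d}$ be arbitrary and let $\rho,\epsilon,\delta\in(0,1/2]$. There are probabilities $p_i$, depending only on $H,\rho,\epsilon,\delta$ and computable in polynomial time for rational input, with*

$$\sum_{i=1}^np_i\le C\,\frac{d}{\rho\epsilon^2}\ln\frac{d}{\rho\delta}$$

*and the following property. For every $\rho$-noisy labeling, with probability at least $1-\delta$ over the labels and the sample, sampling with probabilities $p_i$ gives an $\epsilon$-coreset for all of $\mathcal L,\mathcal L_1,\dots,\mathcal L_K$.*

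**Proof Outline for Theorem 1** The argument has three stages.

(1) Noise may miss the most influential cells, and deleting those cells may make others just as influential. We therefore shrink a small set of rows until no row has much influence.

**Lemma 1** (Capped Lewis weights)**.** *For nonzero $h_1,\dots,h_n\in\mathbb R^d$ and $\alpha\in(0,1]$, there are $t_i\in[0,1]$ and $w_i\in(0,\alpha]$ such that $\sum_iw_i\le8d$, $w_i=\alpha$ whenever $t_i<1$, and the rows $a_i=t_ih_i$ satisfy*

$$\langle a_i,\beta\rangle^2\le w_i^2\sum_{j}\frac{\langle a_j,\beta\rangle^2}{w_j}\qquad\text{for all }i\text{ and }\beta. \tag{1}$$

*For rational input, the $w_i$ are computable in polynomial time.*

Inequality (1) is a one-sided form of the equation that defines $\ell_1$ Lewis weights [10]. The lemma and its algorithm adapt the coherence-reducing reweighting of Cohen et al. [11], which treats leverage scores.

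(2) We prove a sampling inequality for functions of $K$ scores. Call $\varphi_i:\mathbb R^K\to[0,\infty)$ *admissible* if it is positively homogeneous and 1-Lipschitz for the $\ell_\infty$ norm.

**Lemma 2** (Sampling)**.** *Let $a_i\in\mathbb R^d$ and $w_i>0$ satisfy (1), let $\varphi_1,\dots,\varphi_n$ be admissible on $\mathbb R^K$ with $K\geq1$, and put*

$$\varphi(B)=\sum_i\varphi_i(B^\top a_i),\qquad N(B)=\sum_i\|B^\top a_i\|_1 .$$

*Let $\gamma,\epsilon,\delta\in(0,1]$ and $0<\alpha\le c_0\gamma\epsilon^2/\ln\frac{3dK}{\gamma\delta}$. Sample $v$ with any probabilities $p_i\in[w_i/\alpha,1]$. Then, with probability at least $1-\delta$,*

$$|\varphi^v(B)-\varphi(B)|\le\epsilon\,\big(\varphi(B)+\gamma N(B)\big)\qquad\text{for all }B.$$

The cost is linear in $1/\gamma$ and has a single logarithm, whereas the contraction argument of [4] would cost $1/\gamma^2$. Single-logarithm bounds for the symmetric functions $|x|$ and $|x|^p$ are due to Talagrand [12] and to Dai and Kosov [13]. Our proof uses dual Sudakov coverings, as in [14]. It lets the size of each covering depend on the point being approximated, an idea from generic chaining (see [15]).

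(3) We apply Lemma 2 twice. The first application treats the noise sets $T_c$ as samples of the shrunken rows, and yields $N(B)\le4\mathcal L(B)/\rho$ for suitably normalized $B$. The second concerns the coreset itself and takes $\gamma=\rho$, which turns the error term into a relative error.

The full proof is in Supplementary Sections 1–4.

### 2.2 Coreset construction

**Capped Sampling** Append a column of ones to $H$, apply Lemma 1 with $\alpha=c_1\rho\epsilon^2/\ln\frac d{\rho\delta}$, and sample with probabilities $p_i=w_i/\alpha$. Every shrunken row is then kept with weight one. The factors $t_i$ appear only in the analysis, and the coreset consists of unmodified cells.

**Uniform Sampling** Suppose that all leverage scores of the extended matrix are at most $\kappa d/n\le\alpha$. Then $t_i=1$ and $w_i=\kappa d/n$ satisfy (1), so the same proof applies to a uniform sample of expected size $\kappa d/\alpha$. This covers the regime of nearly uniform scores considered in [1].

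## 3 Results

We now compare Theorem 1 with guarantees based on μ and prove two lower bounds.

### 3.1 Complexity measure μ

For binary labels $y_i\in\{\pm1\}$, write $\mathcal L(\beta)$ for the logistic loss and $x_i=y_i\langle h_i,\beta\rangle$. The complexity measure of [3] is $\mu=\sup\|x^+\|_1/\|x^-\|_1$, taken over all $\beta$ with $x\ne0$. Rescaling the circle example of [3] shows that Theorem 1 does not follow from a bound on μ, even after removing outliers.

**Proposition 1.** *Let $h_i=M^i(\cos\theta_i,\sin\theta_i,1)$, with $M\ge2$ and distinct $\theta_i\in[0,2\pi)$. Every labeling of every nonempty subset of these rows has $\mu\ge M-1$. If all labels are $+1$, every $\epsilon$-coreset with $\epsilon<1$ contains all $n$ rows.*

*Proof.* For the first claim take $\beta=\pm e_3$ and use $M^i\ge(M-1)\sum_{j<i}M^j$. For the second, choose $\beta$ with $\langle h_i,\beta\rangle<0<\langle h_j,\beta\rangle$ for all $j\ne i$. Along $R\beta$ with $R\to\infty$, the loss of row $i$ diverges and all other losses tend to zero. ∎

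On this matrix, noise reduces the coreset size from $n$ to $O(\rho^{-1}\epsilon^{-2}\ln(1/\rho))$, while μ remains as large as we please.

Values of μ near one, as discussed in [1], occur only when little can be learned.

**Proposition 2.** *If $\mu<\infty$, then for all $\beta$,*

$$\mathcal L(\beta)\ge n\,\mathrm{Ent}\Big(\frac1{1+\mu},\frac\mu{1+\mu}\Big)\ge\frac{2n\ln2}{1+\mu}.$$

*Proof.* We have $\ln(1+e^{-x})\ge\mathrm{Ent}(q,1-q)-qx$ for all $q\in[0,1]$. Take $q=1/(1+\mu)$ where $x_i\ge0$ and $q=\mu/(1+\mu)$ elsewhere. The linear terms sum to $(\mu\|x^-\|_1-\|x^+\|_1)/(1+\mu)\ge0$. The second inequality follows from concavity of the entropy. ∎

The averaged values of μ in [1, Table 1] are all below 1.13. On a matrix with $\mu\le1.13$, every coefficient vector has more than 99.7% of the loss of $\beta=0$. The case of large μ is thus the relevant one for accurate classifiers, and our sample improves on [5] there too.

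**Corollary 1.** *For every fixed binary labeling with $\mu\le1/\rho$, the sample of Theorem 1 is an $\epsilon$-coreset with probability at least $1-\delta$. Hence $O(\mu d\epsilon^{-2}\ln(\mu d/\delta))$ rows, sampled without reading labels, suffice.*

The proof is in Supplementary Section 4.

### 3.2 The sample size is optimal

**Theorem 2.** *Let $d\ge1$, $K\ge2$, $\rho\le1/(2K)$ and $\epsilon,\delta\le1/20$. There is a matrix $H$ with $d$ columns for which the following holds. Suppose an algorithm adaptively reads at most $m$ labels in expectation and, for every $\rho$-noisy labeling, outputs with probability at least $1-\delta$ a function that is everywhere within a factor $1\pm\epsilon$ of $\mathcal L$. Then*

$$m\ge\frac{d}{400\rho\epsilon^2}\ln\frac{d(K-1)}{2\delta}.$$

*The same bound holds for approximating $\mathcal L_1,\dots,\mathcal L_K$ simultaneously.*

Theorems 1 and 2 match up to a constant factor whenever $\ln(1/\rho)=O(\ln(dK/\delta))$. In particular, for $\rho=\eta/K$ with fixed $\eta\le1/2$, the optimal number of cells is

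$$\Theta\Big(K\cdot\frac d{\epsilon^2}\ln\frac{dK}\delta\Big).$$

For $K=2$, the hard instances have $\mu\le2/\rho$. Corollary 1 therefore reads an optimal number of labels for $8\le\mu\le(d/\delta)^{O(1)}$.

**Proof Outline for Theorem 2** An accurate loss function reveals the biases of $d(K-1)$ coins, and all of them must be identified correctly at once. Related coin constructions give lower bounds for active $\ell_1$ regression [16]. See Supplementary Section 5.

### 3.3 Balanced sampling needs a quota that grows with the number of types

The scheme in [1] uses the labels to choose its sample, so Theorem 2 does not apply to it. The next bound holds for every coreset, however it is found.

**Theorem 3.** *Let $\rho\le1/(2K)$, $\epsilon\le1/500$ and $d\ge C(\epsilon^{-2}+\ln(1/\rho))$. Label the cells independently, with each type $c\ne1$ having probability $\rho$ and type 1 the remaining probability. There is a matrix $H$ with $d$ columns such that, with probability at least $0.9$, every $\epsilon$-coreset for $\mathcal L$ or for $\mathcal L_2$ contains $\Omega(d/(\rho\epsilon^2))$ cells of type 1.*

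In this range, knowing all labels can save at most the logarithmic factor in Theorem 1. Moreover, for $\rho=\eta/K$ the abundant type alone needs $\Omega(Kd/(\eta\epsilon^2))$ cells. No quota per type that is independent of $K$ can therefore guarantee a coreset.

**Proof Outline for Theorem 3** We take about $1/\rho$ copies of a complete bipartite graph. A linear function can isolate one copy, and the noisy labels contribute only as much loss as that copy does. The coreset must then approximate the cuts of every copy separately. Nearly orthogonal selector vectors were used in [6], and bipartite graphs give analogous lower bounds for directed cut sparsifiers [17]. See Supplementary Section 5.

## 4 Conclusion

Label noise alone makes logistic regression compressible on every data matrix. At a fixed noise rate, the number of cells needed per type is independent of the size of the atlas, as anticipated in [1]. In general this holds on average over the types, and for a sample that retains the most influential cells.

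The guarantee concerns the loss on the observed labels. It requires every label to have probability at least $\rho$ at every cell, which is restrictive when only similar types are confused, although Proposition 1 shows that some such condition is needed. We have not run experiments, and we prove only a polynomial bound on the running time.

Two logarithmic gaps remain. We do not know whether the term $\ln(1/\rho)$ is needed for extremely weak noise. We also do not settle here whether a construction that sees all labels can match Theorem 3, as the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [18] suggest.

## Supplementary Section 1: Proof of Lemma 1

We prove the bound $\sum_iw_i\le8r$ by induction on the rank $r$, working in the span of the rows. An empty set of rows needs no argument. For $\lambda\in(0,\infty)^n$ put

$$G=\sum_j\lambda_jh_jh_j^\top,\qquad\tau_i=\lambda_ih_i^\top G^{-1}h_i,\qquad\omega_i=\min(\alpha,1/\lambda_i).$$

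Then $\sum_i\tau_i=r$. Start with all $\lambda_i$ equal to a number $\lambda_0\ge1/\alpha$ so large that $\tau_i\ge\omega_i$ for all $i$. This is possible because the $\tau_i$ are positive and do not depend on the common value.

While some $i$ has $\tau_i>\omega_i$, halve $\lambda_i$. This step decreases no other $\tau_j$, at most halves $\tau_i$, and at most doubles $\omega_i$. Hence $\tau_j\ge\omega_j/4$ holds for all $j$ at all times.

**If the process stops**, set $w_i=\omega_i$ and $t_i=\sqrt{\lambda_iw_i}\le1$. Then $\sum_iw_i\le4r$, and $t_i<1$ implies $w_i=\alpha$. Also $\sum_ja_ja_j^\top/w_j=G$. By Cauchy–Schwarz, $\langle a_i,\beta\rangle^2\le w_i\tau_i\,\beta^\top G\beta\le w_i^2\,\beta^\top G\beta$, which is (1).

**To force termination**, choose $\kappa\ge1$ such that, for every $R\subseteq[n]$, all nonzero eigenvalues of $\sum_{j\in R}h_jh_j^\top$ are at least $\|H\|_{\rm op}^2/\kappa$. Let $\Gamma=8r\kappa/\alpha$, and interrupt the process as soon as some $\lambda_i\le\Gamma^{-n-1}/\alpha$.

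At that moment one of the $n+1$ intervals $(\Gamma^{-k-1}/\alpha,\Gamma^{-k}/\alpha]$, $0\le k\le n$, contains no $\lambda_j$. Call it $(x,\Gamma x]$. The set $I=\{i:\lambda_i\le x\}$ is nonempty, and $\omega_i=\alpha$ on $I$. Let $R$ be its complement, and let $r'$ be the rank of $G_R=\sum_{j\in R}\lambda_jh_jh_j^\top$.

We have $G\preceq G_R+x\|H\|_{\rm op}^2\mathrm{Id}$, and the nonzero eigenvalues of $G_R$ are at least $\Gamma x\|H\|_{\rm op}^2/\kappa$. Therefore

$$\sum_{j\in R}\tau_j=\operatorname{tr}(G_RG^{-1})\ge r'(1-\kappa/\Gamma)\ge r'-\alpha/8 .$$

It follows that $\alpha|I|/4\le\sum_{i\in I}\tau_i\le r-r'+\alpha/8$. Hence $\alpha|I|\le8(r-r')$, and in particular $r'<r$. Set $t_i=0$ and $w_i=\alpha$ on $I$, and apply the induction hypothesis to $R$. Inequality (1) holds because $a_i=0$ on $I$, and the total weight is at most $8(r-r')+8r'$.

There are at most $d$ runs, each with $O(n\ln(\lambda_0\Gamma^{n+1}))$ halvings. For rational input, $\ln\lambda_0$ and $\ln\kappa$ can be taken polynomial in the input length, so the running time is polynomial. ∎

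## Supplementary Section 2: A chaining inequality

Matrix norms, absolute values and minima in this section are entrywise.

**Lemma 3.** *Let $E\subseteq\mathbb R^m$ be a subspace of dimension at most $d$ on which $\|f\|_\infty^2\le\alpha\|f\|_2^2$. Let $V$ be the space of $m\times K$ matrices with all columns in $E$. For admissible $\varphi_i$ and $F\in V$ with rows $F_i$, put $\Psi(F)=(\varphi_i(F_i))_{i\le m}$. Let $\gamma,\delta\in(0,1]$ and $\Lambda=\ln\frac{3dK}{\gamma\delta}$. For uniformly random $\sigma\in\{\pm1\}^m$, with probability at least $1-\delta$,*

$$|\langle\sigma,\Psi(F)\rangle|\le C\sqrt{\alpha\Lambda/\gamma}\,\big(\|\Psi(F)\|_1+\gamma\|F\|_1\big)\qquad\text{for all }F\in V.$$

*Proof.* By homogeneity it suffices to treat $\mathcal T=\{F\in V:\|F\|_1=1\}$. On this set $\|F\|_\infty^2\le\alpha\|F\|_2^2\le\alpha\|F\|_\infty$. Hence $\varphi_i(F_i)\le\|F_i\|_\infty\le\alpha$.

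**Coverings.** Let $r=\sqrt{\gamma/\alpha}$, and let $\|\cdot\|_*$ be the norm on $\mathbb R^{m\times K}$ with unit ball $\{P+Q:\|P\|_\infty\le1,\ \|Q\|_2\le r\}$. Let $g$ be a standard Gaussian vector in $V$. Its entries have variances at most $\alpha$, and these variances sum to at most $dK$.

A standard normal $Z$ satisfies $\mathbb E((|Z|-x)^+)^2\le2e^{-x^2/2}$ for $x\geq0$. Thus

$$\mathbb E\big\|(|g|-\sqrt{2\alpha\Lambda})^+\big\|_2^2\le2dKe^{-\Lambda}\le\gamma,$$

which gives $\mathbb E\|g\|_*\le\sqrt{2\alpha\Lambda}+\sqrt\gamma/r\le3\sqrt{\alpha\Lambda}$. The dual Sudakov inequality [19, Section 3.3] states that a Euclidean ball of radius $R$ in $V$ is covered by at most $\exp(C(R\,\mathbb E\|g\|_*/s)^2)$ balls of $\|\cdot\|_*$-radius $s$. This number is at most

$$\exp(9C\alpha\Lambda R^2/s^2). \tag{2}$$

**Profiles.** Put $s_j=2^{-j}\alpha$. For $F\in\mathcal T$ and $j\ge0$, let $k_j=k_j(F)$ and $l_j=l_j(F)$ be the least positive integers with

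$$\|\min(|F|,s_j)\|_2^2\le k_js_j^2/\alpha,\qquad\|\min(\Psi(F),s_j)\|_2^2\le l_js_j^2r^2 .$$

The second norm is at most the first, so $l_j\le2k_j/\gamma$. Summing two geometric series gives $\sum_j\min(x,s_j)^2/s_j\le4x$ for $x\ge0$. Consequently

$$\sum_{j\geq0}2^{-j}k_j\le6,\qquad\sum_{j\geq0}2^{-j}l_j\le2+4\|\Psi(F)\|_1/\gamma. \tag{3}$$

**Partitions.** We build nested partitions $\mathcal P_j$ of $\mathcal T$ whose parts have $\|\cdot\|_*$-diameter at most $s_j$, starting from $\mathcal P_{-1}=\{\mathcal T\}$. First split each part of $\mathcal P_{j-1}$ according to the value of $(k_j,l_j)$. If $F,F'$ lie in one of the resulting pieces, then $F-F'=P+Q$ with $\|P\|_\infty\le2s_j$ and $\|Q\|_2\le2s_jr$. So, entrywise,

$$|F-F'|\le2\min(|F|,s_j)+2\min(|F'|,s_j)+|Q| .$$

The piece therefore has Euclidean diameter at most $6s_j\sqrt{k_j/\alpha}$. By (2) with $s=s_j/2$, it splits into at most $e^{C_1\Lambda k_j}$ sets of $\|\cdot\|_*$-diameter at most $s_j$. These sets form $\mathcal P_j$.

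Let $C_2=C_1+3$ and $b_j=C_2\Lambda(k_0+\dots+k_j)$, which is constant on each part of $\mathcal P_j$. Over the children in $\mathcal P_j$ of any one part, the sum of $e^{-C_2\Lambda k_j}$ is at most $\sum_{k\ge1}(2k/\gamma)e^{-3\Lambda k}\le\delta/4$. Hence the sum of $e^{-b_j}$ over all parts at all levels $j\ge0$ is at most $\sum_{j\geq0}(\delta/4)^{j+1}\le\delta/3$.

**Chaining.** Fix a point in every part, and let $\pi_jF$ be the point chosen in the part of $\mathcal P_j$ containing $F$. Put $\Delta_0=\Psi(\pi_0F)$ and $\Delta_{j+1}=\Psi(\pi_{j+1}F)-\Psi(\pi_jF)$. Since $\pi_jF\to F$, we have $\Psi(F)=\sum_j\Delta_j$.

The entries of $\Delta_0$ are at most $s_0$, so $\|\Delta_0\|_2\le s_0r\sqrt{l_0}$. The points $\pi_{j+1}F$ and $\pi_jF$ lie in the same part of $\mathcal P_j$. They thus share the value $l_j$ and differ by $P+Q$ with $\|P\|_\infty\le s_j$ and $\|Q\|_2\le s_jr$. Because $\varphi_i$ is nonnegative and 1-Lipschitz,

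$$|(\Delta_{j+1})_i|\le\min(\Psi(\pi_{j+1}F)_i,s_j)+\min(\Psi(\pi_jF)_i,s_j)+\|Q_i\|_2 .$$

Hence $\|\Delta_{j+1}\|_2\le3s_jr\sqrt{l_j}$.

The vector $\Delta_j$ depends only on the part of $\mathcal P_j$ containing $F$. By Hoeffding's inequality and a union bound, with probability at least $1-2\delta/3$ we have $|\langle\sigma,\Delta_j\rangle|\le\sqrt{2b_j}\,\|\Delta_j\|_2$ for all parts at all levels. On this event,

$$|\langle\sigma,\Psi(F)\rangle|\le6\sqrt{\alpha\gamma}\sum_{j\ge0}2^{-j}\sqrt{b_{j+1}l_j}.$$

By (3), $\sum_j2^{-j}b_{j+1}\le4C_2\Lambda\sum_j2^{-j}k_j\le24C_2\Lambda$. Cauchy–Schwarz and (3) now bound the last display by $C\sqrt{\alpha\Lambda}\sqrt{\gamma+\|\Psi(F)\|_1}$. The claim follows because $\sqrt{\gamma+x}\le(\gamma+x)/\sqrt\gamma$ for $x\geq0$. ∎

## Supplementary Section 3: Proof of Lemma 2

Let $q_i=w_i/\alpha\le p_i$ and $\theta=\epsilon/30$. Obtain a sample $u$ from $v$ by retaining each sampled cell with probability $q_i/p_i$ and giving it weight $1/q_i$. Then $u$ is sampled with probabilities $q_i$. Let $u'$ be a copy of $u$ that is independent of $(u,v)$.

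**Comparing $u$ and $u'$.** We claim that, with probability at least $1-\delta/4$, for all $B$,

$$|\varphi^u-\varphi^{u'}|\le\theta\big(\varphi^u+\varphi^{u'}+\gamma N^u+\gamma N^{u'}\big)\quad\text{and}\quad N^u\le2N^{u'}. \tag{4}$$

Let $G=\sum_ia_ia_i^\top/w_i$. The random matrix $G^u$ has mean $G$, and by (1) each of its independent summands is at most $\alpha G$ in the semidefinite order. The matrix Chernoff bound [20] gives $G^u\succeq G/2$ except with probability $de^{-1/(8\alpha)}\le\delta/12$.

Let $U$ be the union of the supports of $u$ and $u'$. If $G^u\succeq G/2$, then by (1) every vector $f=(\langle a_i,\beta\rangle/q_i)_{i\in U}$ satisfies

$$\|f\|_\infty^2\le\alpha^2\beta^\top G\beta\le2\alpha\|f\|_2^2 .$$

The resulting inequality $\|f\|_\infty^2\le2\alpha\|f\|_2^2$ is a property of $U$ alone. Condition on such a set $U$ and on the intersection of the two supports. On the remaining indices of $U$, the numbers $q_i(u_i-u_i')$ are independent uniform signs.

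Apply Lemma 3 with $2\alpha$ in place of $\alpha$, failure probability $\delta/12$, rows $F_i=B^\top a_i/q_i$, and $\varphi_i$ replaced by zero on the intersection. For $c_0$ small enough this gives the first part of (4). Apply it again with $K=\gamma=1$ and the absolute value in place of $\varphi_i$, and sum over the columns of $B$. This gives $|N^u-N^{u'}|\le2\theta(N^u+N^{u'})$, which implies the second part.

**Removing $u$ and $u'$.** By Markov's inequality, with probability at least $1-\delta$ the sample $v$ is such that (4) has conditional probability at least $3/4$. Fix such a $v$ and any $B$, and write $D=\varphi+\gamma N$.

For any $\beta$, let $M=\max_i|\langle a_i,\beta\rangle|/w_i$. By (1), $M^2\le M\sum_j|\langle a_j,\beta\rangle|$. Applied to the columns of $B$, this shows $\varphi_i(B^\top a_i)\le w_iN=\alpha q_iN$.

Given $v$, it follows that $\varphi^{u'}$ has mean $\varphi$ and variance at most $\alpha N\varphi\le(\alpha/\gamma)D^2$. Likewise $\varphi^u$ has mean $\varphi^v$ and variance at most $\alpha N\varphi^v\le(\alpha/\gamma)(D+\varphi^v)^2$. By the inequalities of Markov and Chebyshev, the events

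$$N^{u'}\le4N,\qquad|\varphi^{u'}-\varphi|\le\theta D,\qquad|\varphi^u-\varphi^v|\le\theta(D+\varphi^v)$$

fail with conditional probabilities at most $1/4$, $1/8$ and $1/8$. Some pair $(u,u')$ therefore satisfies all three together with (4).

For this pair, $|\varphi^u-\varphi^{u'}|\le\theta(|\varphi^u-\varphi^{u'}|+16D)$, so $|\varphi^u-\varphi^{u'}|\le17\theta D$. The triangle inequality gives $|\varphi^v-\varphi|\le20\theta D+\theta|\varphi^v-\varphi|$. Hence $|\varphi^v-\varphi|\le\epsilon D$. ∎

## Supplementary Section 4: Proofs of Theorem 1 and Corollary 1

Append a column of ones to $H$, which only enlarges the set of coefficients to be handled. Let $\alpha,t_i,w_i,a_i,p_i$ be as in Section 2.2 and Lemma 1. Then $\sum_ip_i\le8(d+1)/\alpha$, which is the claimed size. Since $K\le1/\rho$, all applications of Lemma 2 below are valid when $c_1$ is small enough.

**Making the loss homogeneous.** The loss $\ell(z,c)$ does not change when a constant is added to all scores. Using the column of ones, we may therefore normalize $B$, without changing the loss of any cell, so that every $z_i=B^\top h_i$ has coordinate mean $\bar z_i=-\ln K$. For arbitrary $z\in\mathbb R^K$ define

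$$\Phi(z,c)=\max_q\Big\{\langle q,z\rangle+(\bar z)^-\,\frac{\mathrm{Ent}(q)}{\ln K}\Big\}-z_c,$$

where $q$ ranges over probability vectors on $[K]$. This function is positively homogeneous and 3-Lipschitz for $\ell_\infty$. Taking $q=e_c$ and taking $q$ uniform show that $\Phi(z,c)\ge z_c^-$. In particular, $\Phi(\cdot,c)/3$ is admissible. The identity $\ln\sum_ke^{z_k}=\max_q\{\langle q,z\rangle+\mathrm{Ent}(q)\}$ shows that $\Phi(z,c)=\ell(z,c)$ whenever $\bar z=-\ln K$.

**Noise bounds the loss from below.** Apply Lemma 2 to the sample $T_c$, with one score, $\varphi_i(x)=x^-$, $\gamma=1$, accuracy $1/8$, failure probability $\delta/(2K)$, and $\alpha/\rho$ in place of $\alpha$. The inclusion probability $\rho$ is large enough because $w_i\le\alpha$. Thus, with probability at least $1-\delta/2$, for every $c$ and every vector $g=(\langle a_i,\beta\rangle)_i$,

$$\sum_{i\in T_c}g_i^-\ge\rho\big(\|g^-\|_1-\tfrac14\|g\|_1\big).$$

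For normalized $B$, apply this to the vectors $g^c=(t_iz_{ic})_i$. We have $\sum_c\|g^c\|_1=N(B)$. Also $\sum_cg^c\le0$ entrywise, so $\sum_c\|(g^c)^-\|_1\ge N(B)/2$. The sets $T_c$ lie in distinct classes and $t_i\le1$, so

$$\mathcal L(B)\ge\sum_c\sum_{i\in T_c}t_iz_{ic}^-\ge\frac\rho4N(B). \tag{5}$$

**Sampling.** Fix labels for which (5) holds for all normalized $B$. Apply Lemma 2 with $\varphi_i=\Phi(\cdot,y_i)/3$, $\gamma=\rho$, accuracy $\epsilon/13$ and failure probability $\delta/2$. By homogeneity, $3\varphi_i(B^\top a_i)=t_i\,\ell(z_i,y_i)$. If $t_i<1$, then $p_i=1$ and $v_i=1$, so cell $i$ contributes no sampling error. Therefore

$$|\mathcal L^v-\mathcal L|=3|\varphi^v-\varphi|\le\frac\epsilon{13}(\mathcal L+3\rho N)\le\epsilon\mathcal L .$$

Finally, $\mathcal L_c$ is the two-class softmax loss obtained by merging all types other than $c$, and the merged labeling is again $\rho$-noisy. The probabilities $p_i$ do not depend on the labeling. Running the argument for each of the $K+1$ losses with failure probability $\delta/(K+1)$ changes only $c_1$, and proves Theorem 1. ∎

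**Proof of Corollary 1.** Noise was used only to obtain (5). A vector $\beta$ for the original matrix $H$ corresponds to the normalized scores $\pm\langle h_i,\beta\rangle/2-\ln2$. Thus $N\le\|H\beta\|_1+2n\ln2$. In the notation of Section 3.1, $\|H\beta\|_1\le(1+\mu)\|x^-\|_1\le(1+\mu)\mathcal L(\beta)$. Proposition 2 gives $2n\ln2\le(1+\mu)\mathcal L(\beta)$. Hence $N\le2(1+\mu)\mathcal L\le4\mathcal L/\rho$ for all these coefficients, and the sampling step applies unchanged. ∎

## Supplementary Section 5: Proofs of the lower bounds

**Proof of Theorem 2.** For each $j\in[d]$, let $H$ contain a group of $M$ copies of $e_j$. Let $\theta\in\{0,1\}^J$ be indexed by the $J=d(K-1)$ pairs $(j,c)$ with $c\ge2$. Label the cells of group $j$ independently, giving type $c\ge2$ probability $\rho(1+10\epsilon\theta_{jc})$. Type 1 has probability at least $1/4\ge\rho$, so the labeling is $\rho$-noisy.

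Let $n_{jc}$ count the cells of type $c$ in group $j$. Choose $M$ so large that, with probability at least $1-\delta$, all these counts are within a factor $1\pm\epsilon$ of their means. For $K=2$ this event implies $\mu\le2/\rho$, and we use the correctness of the algorithm only on this event.

As $R\to\infty$, both $\mathcal L(-Re_je_c^\top)/R$ and $\mathcal L_c(-Re_j)/R$ tend to $n_{jc}$. Since $(1+\epsilon)^2<(1-\epsilon)^2(1+10\epsilon)$, the output of the algorithm determines an estimate $\hat\theta$ that equals $\theta$ with probability at least $1-2\delta\ge0.9$.

Let $P_\theta$ be the law of the algorithm's transcript, and let $m_j$ count the labels it reads in group $j$. Let $\theta'$ differ from $\theta$ only at $(j,c)$. The two laws of a label in group $j$ have $\chi^2$-divergence, and hence Kullback–Leibler divergence, at most $2(10\epsilon\rho)^2/\rho$. The chain rule, followed by data processing for the event $\{\hat\theta=\theta\}$, gives

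$$200\rho\epsilon^2\,\mathbb E_\theta m_j\ge\mathrm{KL}(P_\theta\|P_{\theta'})\ge0.9\ln\frac1{P_{\theta'}(\hat\theta=\theta)}-\ln2 .$$

Average over uniformly random $\theta$ and $(j,c)$. For fixed $\theta'$, the events $\{\hat\theta=\theta\}$ for its $J$ neighbors $\theta$ are disjoint errors. The average of $P_{\theta'}(\hat\theta=\theta)$ is therefore at most $2\delta/J$. By Jensen's inequality and $J/(2\delta)\ge10$,

$$200\rho\epsilon^2\,\frac md\ge0.9\ln\frac J{2\delta}-\ln2\ge\frac12\ln\frac J{2\delta}.\qquad∎$$

**Proof of Theorem 3.** Put $J=\lfloor1/\rho\rfloor$, $k=\lceil d/2\rceil$ and $l=\lfloor(500\epsilon)^{-2}\rfloor$. Choose unit vectors $\psi_1,\dots,\psi_J$ in dimension $O(\ln J)$ whose pairwise inner products lie in $[-1/2,1/2]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $H$ have the rows $(e_i,e_j,\psi_b)$ for $(i,j,b)\in[k]\times[l]\times[J]$, padded with zeros to dimension $d$. Then $n=klJ=\Omega(d/(\rho\epsilon^2))$. By Chernoff bounds, with probability at least $0.9$, at most $2kl$ cells have type 2 and at least $3n/8$ have type 1. Fix such labels and an $\epsilon$-coreset $v$.

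For $b_0\in[J]$, $U\subseteq[k]$ and $W\subseteq[l]$, there is a vector $\beta$ with scores

$$x_{ijb}=\mathbf 1[i\in U]+\mathbf 1[j\in W]-1+2(\langle\psi_b,\psi_{b_0}\rangle-1),$$

since constants can be absorbed in the first $k$ coordinates. These scores satisfy $|x_{ijb}|\le4$ and $x_{ijb}^+=\mathbf 1[b=b_0,\,i\in U,\,j\in W]$.

In both $\mathcal L(R\beta e_2^\top)/R$ and $\mathcal L_2(R\beta)/R$, the term of a cell tends to $x^+-\mathbf 1[y=2]\,x$ as $R\to\infty$. These limits sum to at most $kl+4\cdot2kl$. Hence

$$\mathrm{Err}(U,W)=\sum_{i,j,b}(v_{ijb}-1)\big(x_{ijb}^+-\mathbf 1[y_{ijb}=2]\,x_{ijb}\big)$$

has absolute value at most $9\epsilon kl$. In the combination $\mathrm{Err}(U,W)-\mathrm{Err}(U^c,W)-\mathrm{Err}(U,W^c)+\mathrm{Err}(U^c,W^c)$, the terms linear in $x$ cancel. It follows that

$$\Big|\sum_{i,j}(v_{ijb_0}-1)\sigma_i\sigma_j'\Big|\le36\epsilon kl\qquad\text{for all }\sigma\in\{\pm1\}^k,\ \sigma'\in\{\pm1\}^l .$$

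Choose $\sigma'$ uniformly at random and then $\sigma$ to maximize the sum. Khintchine's inequality $\mathbb E|\langle a,\sigma'\rangle|\ge\|a\|_2/\sqrt2$ [21] gives $\sum_i\|(v_{ijb_0}-1)_j\|_2\le51\epsilon kl$.

If $o_i$ of the weights $(v_{ijb_0})_j$ vanish, the $i$-th norm is at least $\sqrt{o_i}\ge o_i/\sqrt l$. So the coreset omits at most $51\epsilon\sqrt l\cdot kl\le kl/8$ cells with $b=b_0$. Summing over $b_0$, it omits at most $n/8$ cells in total. It therefore contains at least $n/4$ cells of type 1. ∎
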